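\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\dA}{d_{\mathcal A}}
\newcommand{\ec}{\epsilon_{\rm c}}
\newcommand{\ea}{\epsilon_{\rm a}}

\title{Schr\"odinger--F\"ollmer Actor--Critic:\\
A Short Proof of the Finite-Sample Performance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
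\maketitle

\begin{abstract}
Jiao, Kang, Yang, and Ying bound the average performance gap of
Schr\"odinger--F\"ollmer Actor--Critic by combining a critic analysis, a
path-space analysis of the diffusion actor, and mirror descent. We prove their
theorem, with a stronger conclusion, from a bound on the critic's Bellman
residual alone. Their regularity assumption makes the ReLU critic
differentiable in the action, and a bounded differentiable piecewise-affine
function is constant. The performance gap of every iterate is then a difference
of two averages of the residual. This also shows that the assumption excludes
nontrivial exponential tilts. We therefore give a second proof under a weaker
assumption that permits them. It uses no stochastic calculus: the sampling error
follows from the Gaussian logarithmic Sobolev inequality, applied to each Euler
step. Either proof gives the full theorem and improves its critic term by one
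factor of the effective horizon.
\end{abstract}

\section{Introduction}

Policy improvement with a Kullback--Leibler (KL) penalty replaces a policy
$\pi_k$ by the tilt
\begin{equation}\label{eq:tilt}
\bar\pi_{k+1}(a\mid s)=\frac{\pi_k(a\mid s)\,e^{\hQ_k(s,a)/\lambda}}{z_k(s)},
\end{equation}
where $\hQ_k$ estimates the action values of $\pi_k$, $\lambda>0$, and $z_k$
normalizes. In the Schr\"odinger--F\"ollmer Actor--Critic (SFAC) method of
\citet{jiao}, $\hQ_k$ is a minimax Bellman critic. The next policy $\pi_{k+1}$
is the output law of an Euler scheme whose drift is trained to reproduce
\eqref{eq:tilt}. The main result of that paper, its Theorem~4.3, bounds the
average performance gap over $K$ iterations with $n$ observations each. The
proof treats the critic, the actor, and the propagation of their errors in turn,
and uses thirteen lemmas.

We show that the last two stages can be omitted. The theorem assumes that
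$\pi_k$ and $\bar\pi_{k+1}$ have smooth positive densities. By \eqref{eq:tilt},
$\hQ_k(s,\cdot)$ is then smooth. It is also a bounded ReLU network, so it is
constant. Every estimated advantage vanishes, and the performance-difference
identity leaves only the Bellman residual.

This proves the theorem as stated, but it exposes a restriction in the
hypotheses that was presumably unintended. We therefore also give a short proof
that makes no use of this restriction and remains valid after it is removed.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A proof from the critic alone.}
Theorem~\ref{thm:rigid} implies the theorem of \citet{jiao}. It needs no
analysis of the sampler, the drift regression, or the policy iteration, and it
bounds each iterate.

\item \textbf{A discrete-time proof that allows nontrivial tilts.}
Theorem~\ref{thm:relaxed} also implies that theorem. It only asks that the
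target have controlled Fisher information and a drift close to a smooth one. The
same two network lemmas serve both the actor and the critic.
\end{itemize}
No result of \citet{jiao} is assumed. The external inputs are the standard ReLU
approximation theorem, a version of which the original proof also cites, and
textbook inequalities. They are stated in Appendix~\ref{app:aux}.

\subsection{Related Work}

\paragraph{Bellman residuals.}
The minimax critic and the comparison argument used for it go back to
\citet{antos}. Lemma~\ref{lem:pd} is the performance-difference lemma of
\citet{kakade} for a perturbed reward. Identities of this type appear in
\citet{xie}, who use them to save a factor of the horizon, and in
\citet[Lemma~12]{cheng}. The parameter net and the reduction of mixing data to
independent data are standard \citep{sh,yu}. We take the net in a weighted norm,
so the sample need not be truncated.

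\paragraph{Regularized policy iteration.}
The $K^{-1}$ rate for exponential tilting is due to \citet{agarwal}. The
telescoping step of our second proof follows its inexact version in
\citet{jiao}, including their occupancy comparison and their bound on the
positive part of a log-likelihood ratio. Lemma~\ref{lem:regular} also follows
their heat-equation argument. We know of no other published proof of their
theorem. The later work of \citet{huang} concerns a different algorithm, with
sigmoid critics and reflected Langevin sampling.

\paragraph{Diffusion samplers.}
The target drift is that of \citet{follmer}; see \citet{lehec} for its
connection with entropy and Fisher information. \citet{conforti} bound the
discretization error of diffusion models by the step size times a Fisher
information. \citet{reeves} give a discrete-time analysis based on the I-MMSE
relation, and \citet{wainwright} also sums one-step KL errors. The inequality in
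Lemma~\ref{lem:euler} is obtained by \citet{jiao} from Girsanov's theorem, the
entropy--energy identity, and martingale orthogonality. We keep the
orthogonality and replace the other two tools by the inequality of \citet{gross}.
Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs of the same performance bound.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
& \citet{jiao} & First proof & Second proof\\
\midrule
Bellman residual bound & \checkmark & \checkmark & \checkmark\\
Drift regression and regularity & \checkmark & $\times$ & \checkmark\\
Telescoping over iterations & \checkmark & $\times$ & \checkmark\\
Gaussian log-Sobolev inequality & $\times$ & $\times$ & \checkmark\\
Action-value error bound & \checkmark & $\times$ & $\times$\\
Girsanov and entropy--energy identity & \checkmark & $\times$ & $\times$\\
Fisher information of Euler laws & \checkmark & $\times$ & $\times$\\
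Lemmas proved & 13 & 4 & 7\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:method} fix the setting and recall the
algorithm. Section~\ref{sec:theory} states the theorems, and
Section~\ref{sec:proofs} deduces them from lemmas.
Section~\ref{sec:conclusion} summarizes. The appendix proves the lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\rho g=\int g\,\mathrm d\rho$, and
$\|g\|_\rho^2=\rho|g|^2$. Total variation is
$\TV(\rho,\rho')=\sup_B|\rho(B)-\rho'(B)|$. The vector $Z$ has the standard
Gaussian law $\gamma_{\dA}$ on $\R^{\dA}$, and
$H_\tau g(y)=\E g(y+\sqrt\tau Z)$.

Implicit constants may depend on the dimensions, on
$\zeta,\lambda,R_{\max},B_{\rm net}$, and on the constants in the hypotheses.
They do not otherwise depend on $n$, $k$, $K$, or the discount factor, and they
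do not depend on the tolerance $\kappa$ introduced below. The symbol $\tO$ also
hides powers of $\log n$.

\subsection{Markov Decision Process}
States lie in $\mathcal X\subseteq\R^{d_{\mathcal X}}$, actions lie in
$\R^{\dA}$, and $d=d_{\mathcal X}+\dA$. The transition kernel is $P$, the
initial law is $P_1$, and the discount factor is $\gamma\in[0,1)$. Rewards lie
in $[0,R_{\max}]$ and have mean $r(s,a)$. A policy $\pi$ has expected discounted
return $J(\pi)$, action-value function $Q^\pi$, and normalized discounted state
occupancy $d^\pi$. Put
\[
\nu^\pi=d^\pi\otimes\pi,\qquad
Q(s,\pi)=\int Q(s,a)\,\pi(\mathrm da\mid s),\qquad
P^\pi Q(s,a)=\int Q(s',\pi)\,P(\mathrm ds'\mid s,a).
\]
The Bellman operator $\mathcal T^\pi Q=r+\gamma P^\pi Q$ fixes $Q^\pi$, and
$\nu^\pi r=(1-\gamma)J(\pi)$. For a fixed comparison policy $\pi^\star$, let
\[
D(\pi)=\E_{s\sim d^{\pi^\star}}\KL\bigl(\pi^\star(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\bigr),
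\qquad D_0=D(\pi_0).
\]
The admissible class $\mathfrak M$ consists of all mixtures of state--action
laws reachable from $P_1$ by sequences of the policies
$\pi^\star,\pi_k,\bar\pi_{k+1}$. It contains $\nu^\pi$ for each of these
policies.

For a sequence $(W_i)$, the coefficient $\beta_m$ is the supremum over $t$ of
the total variation distance between the joint law of $(W_i)_{i\le t}$ and
$(W_i)_{i\ge t+m}$ and the product of their laws.

\subsection{Deep Neural Networks and H\"older Classes}
Write $\zeta=r_\zeta+\alpha$ with $r_\zeta\in\mathbb N_0$ and $0<\alpha\le1$.
The H\"older norm of a function is the largest supremum norm of its derivatives
of order at most $r_\zeta$, plus the largest $\alpha$-H\"older constant of those
of order $r_\zeta$. Its ball of radius $B$ on a domain $E$ is
$\mathcal H^\zeta(E,B)$. Vector fields are treated coordinatewise.

A ReLU network class has \emph{budget} $N\le n$ if its depth is of order
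$\log n$, its members have at most $\mathcal S\asymp N\log n$ nonzero
parameters, and its width $\mathcal W$ and parameter bound $B_{\rm par}\ge1$
are at most polynomial in $n$. Every output coordinate is bounded by a constant
$B_{\rm net}$. As in \citet{jiao}, the architecture is taken large enough to
contain the standard approximating networks, here those of
Appendix~\ref{app:approx}.

\section{Method}\label{sec:method}
This section recalls SFAC together with the sampling conditions and tuning of
\citet[Theorems~4.1--4.3]{jiao}, which are in force throughout. The critic and
actor rates are
\[
\ec=n^{-\zeta/(2d+4\zeta)},\qquad \ea=n^{-\zeta/(d+1+4\zeta)}\le\ec .
\]

\subsection{Action-Value Function Learning}
Given the history that determines $\pi_k$, the transitions
$(s_i,a_i,r_i,s_i')_{i\le n}$ are strictly stationary, have state--action law
$\mu_k$, and satisfy $\beta_m\le\bar\beta e^{-b_0m^\eta}$ for constants
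$\bar\beta,b_0,\eta>0$. The actions $a_i'\sim\pi_k(\cdot\mid s_i')$ are drawn
with independent randomness. Writing $W_i=(s_i,a_i,r_i,s_i',a_i')$, the critic is
\begin{gather*}
\hQ_k\in\argmin_{Q\in\G_1}\max_{O\in\G_2}\frac1n\sum_{i=1}^n\ell_{Q,O}(W_i),\\
\ell_{Q,O}(W_i)=\{Q(s_i,a_i)-r_i-\gamma Q(s_i',a_i')\}^2
-\{O(s_i,a_i)-r_i-\gamma Q(s_i',a_i')\}^2 .
\end{gather*}
The ReLU classes $\G_1,\G_2$ have budget
$N_{\rm c}=\lfloor n/(2m_n)\rfloor^{d/(d+2\zeta)}$, where
$m_n=\lceil(2\log n/b_0)^{1/\eta}\rceil$. Hence
\begin{equation}\label{eq:tunec}
\sqrt{N_{\rm c}/n}+N_{\rm c}^{-2\zeta/d}=\tO(\ec^2).
\end{equation}

\subsection{Conditional Schr\"odinger--F\"ollmer Policy Improvement}
Take an integer $T\asymp\ea^{-2}$, and set $h=1/T$ and $t_j=jh$. The
\emph{Euler law} of a drift $b(y,t)$ is the law of $Y_T$, where $Y_0=0$ and
\[
Y_{j+1}\mid Y_0,\dots,Y_j\ \sim\ \mathcal N\bigl(Y_j+hb(Y_j,t_j),\,hI\bigr).
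\]
Each $\pi_k(\cdot\mid s)$, including the initial policy, is the Euler law of a
drift $b_k(s,\cdot,\cdot)$ with coordinates bounded by $B_{\rm net}$.

Given an endpoint $A$, draw $Z$ and a uniform $t\in\{t_0,\dots,t_{T-1}\}$
independently, and form
\begin{equation}\label{eq:bridge}
Y=tA+\sqrt{t(1-t)}\,Z,\qquad U=\frac{A-Y}{1-t}=A-\sqrt{\frac t{1-t}}\,Z .
\end{equation}
Let $\chi_k$ be the law of $(S,A,Y,t)$ when $S$ follows the state marginal
$\mu_{k,\mathcal X}$ of $\mu_k$ and $A\sim\pi_k(\cdot\mid S)$. Let
$\widehat\chi_k$ be the empirical law of $n$ draws from $\chi_k$ that are
independent given the history and $\hQ_k$. The next drift is
\[
b_{k+1}\in\argmin_{b\in\G_3}\widehat\chi_k\bigl[\omega_k\,|b(S,Y,t)-U|^2\bigr],
\qquad \omega_k=e^{\hQ_k(S,A)/\lambda}.
\]
The ReLU class $\G_3$ has budget $N_{\rm a}=n^{(d+1)/(d+1+4\zeta)}$, so that
\begin{equation}\label{eq:tunea}
\sqrt{N_{\rm a}/n}=N_{\rm a}^{-2\zeta/(d+1)}=\ea^2 .
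\end{equation}
Finally, $f_{k,s}$ and $\bar f_{k+1,s}$ denote the densities of
$\pi_k(\cdot\mid s)$ and $\bar\pi_{k+1}(\cdot\mid s)$ relative to
$\gamma_{\dA}$. The target drift is
\begin{equation}\label{eq:drift}
\bar b_{k+1}(s,y,t)=\frac{H_{1-t}\nabla\bar f_{k+1,s}(y)}{H_{1-t}\bar f_{k+1,s}(y)} .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
We state the theorem to be proved and then two results, each of which implies
it. All assumptions hold almost surely and uniformly over $0\le k<K$, and
$C\ge1$ is a constant.

\subsection{Overall Policy-Performance Guarantee}
The next five assumptions are numbered as in \citet{jiao}. The third includes
the condition on $Q^{\pi_k}$ from their Theorem~4.1.

\begin{assumption}\label{as:conc}
$\nu\le C\mu_k$ for every $\nu\in\mathfrak M$.
\end{assumption}

\begin{assumption}\label{as:tail}
For some $c_\mu,C_\mu>0$, the integral of $e^{c_\mu|(s,a)|^2}$ is at most
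$C_\mu$ under both $\mu_k$ and $\mu_kP^{\pi_k}$.
\end{assumption}

\begin{assumption}\label{as:bell}
The functions $Q^{\pi_k}$ and $\mathcal T^{\pi_k}Q$, $Q\in\G_1$, lie in
$\mathcal H^\zeta(\R^d,B_{\rm H})$, and $B_{\rm H}\le B_{\rm net}$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The maps $(s,a)\mapsto f_{k,s}(a)$ and $(s,a)\mapsto\bar f_{k+1,s}(a)$ lie in
$\mathcal H^{2\zeta+2}(\R^d,B_f)$ and are at least $\xi_f>0$.
\end{assumption}

\begin{assumption}\label{as:cover}
$d^{\pi^\star}\le Cd^{\bar\pi_{k+1}}$, \ $d^{\bar\pi_{k+1}}\le Cd^{\pi^\star}$, \
$d^{\pi^\star}\le C\mu_{k,\mathcal X}$, \ and
$\pi^\star(\cdot\mid s)\le C\bar\pi_{k+1}(\cdot\mid s)$ for
$d^{\pi^\star}$-almost every $s$.
\end{assumption}

\begin{theorem}[Theorem~4.3 of \citealp{jiao}]\label{thm:main}
Let Assumptions~\ref{as:conc}--\ref{as:cover} hold, and let $D_0<\infty$ be
fixed. Then
\[
\E\Bigl[\frac1K\sum_{k=0}^{K-1}\{J(\pi^\star)-J(\pi_k)\}\Bigr]
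\lesssim\frac{R_{\max}+\lambda D_0}{K(1-\gamma)}
+\frac{\tO(\ec)+\tO(\ea)}{(1-\gamma)^2}.
\]
In particular, $K\asymp1/\ec$ gives the bound $(1-\gamma)^{-2}\,\tO(\ec)$.
\end{theorem}

\subsection{A Bound for Every Iterate}

\begin{theorem}\label{thm:rigid}
Under Assumptions~\ref{as:conc}--\ref{as:smooth}, for every $0\le k<K$ we have
$\bar\pi_{k+1}=\pi_k$ and
\[
\E\,|J(\pi^\star)-J(\pi_k)|\le\frac{\tO(\ec)}{1-\gamma}.
\]
\end{theorem}

Averaging over $k$ gives Theorem~\ref{thm:main}.

\begin{remark}
The bound holds already at $k=0$. If the assumptions hold with the same
constants for arbitrarily large $n$, in a fixed decision process with fixed
$\pi_0$ and $\pi^\star$, then $J(\pi_0)=J(\pi^\star)$. \citet{jiao} point out
that a ReLU critic does not guarantee Assumption~\ref{as:smooth}.
Theorem~\ref{thm:rigid} shows that the two are compatible only when the tilt is
trivial.
\end{remark}

\subsection{A Guarantee under Weaker Regularity}
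The following replacement for Assumption~\ref{as:smooth}, with a deterministic
tolerance $\kappa\ge0$, allows the critic to have kinks.

\begin{assumption}\label{as:weak}
For every $s$, the function $\bar f_{k+1,s}$ is positive and locally Lipschitz,
and
\[
\int|\nabla\log\bar f_{k+1,s}(a)|^2\,\bar\pi_{k+1}(\mathrm da\mid s)\le\kappa^2T .
\]
Moreover, $\|b^\circ-\bar b_{k+1}\|_{\chi_k}\le\kappa$ for some
$b^\circ\in\mathcal H^\zeta(\R^d\times[0,1],B_{\rm H})$, which may depend on
$k$ and on the data.
\end{assumption}

\begin{theorem}\label{thm:relaxed}
Let Assumptions~\ref{as:conc}--\ref{as:bell}, \ref{as:cover}, and~\ref{as:weak}
hold, and let $D_0<\infty$. Then
\[
\E\Bigl[\frac1K\sum_{k=0}^{K-1}\{J(\pi^\star)-J(\pi_k)\}\Bigr]
\lesssim\frac{R_{\max}+\lambda D_0}{K(1-\gamma)}
+\frac{\tO(\ec)}{1-\gamma}
+\frac{\tO(\ea)+\kappa+\kappa^2}{(1-\gamma)^2}.
\]
\end{theorem}

By Lemma~\ref{lem:regular}, Assumption~\ref{as:smooth} implies
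Assumption~\ref{as:weak} with $b^\circ=\bar b_{k+1}$ and
$\kappa\lesssim T^{-1/2}\asymp\ea$. Here, as in \citet{jiao}, $B_{\rm H}$ is
chosen to bound the H\"older norm of the drift as well. This gives a second
proof of Theorem~\ref{thm:main}.

\begin{remark}
A small $\kappa$ is compatible with a tilt of order one. Suppose that $\pi_k$ is
standard Gaussian, and that $\hQ_k$ and $\nabla_a\hQ_k$ are within $\tau\le1$ in
$L^\infty$ of $q$ and $\nabla_aq$, for a fixed smooth compactly supported $q$.
By \eqref{eq:drift}, $\bar b_{k+1}$ is within $O(\tau)$ of the smooth drift
obtained by tilting with $q$. For suitable $B_{\rm H}$, the condition at step
$k$ therefore holds with $\kappa\lesssim\tau+T^{-1/2}$. Like the assumption it
replaces, Assumption~\ref{as:weak} is a hypothesis on the iterates, and we do
not claim that SFAC always satisfies it with small $\kappa$.
\end{remark}

\section{Proofs of the Theorems}\label{sec:proofs}
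This section states the lemmas and deduces the theorems from them. The lemmas
are proved in Appendices~\ref{app:critic} and~\ref{app:actor}.

\subsection{Proof of Theorem~\ref{thm:rigid}}

\paragraph{Approximation and statistical errors.}
Two facts about network classes are needed. Write
$\|g\|_*=\sup_x|g(x)|/(1+|x|)$.

\begin{lemma}[Approximation]\label{lem:approx}
Let $E$ be $\R^q$ or $\R^{q-1}\times[0,1]$, and let $\rho$ be a law on $E$ with
$\rho e^{|x|}\lesssim1$. If $\G$ has budget $N$ and
$g\in\mathcal H^\zeta(E,B_{\rm H})$ with $B_{\rm H}\le B_{\rm net}$, then
$\inf_{\phi\in\G}\|\phi-g\|_\rho^2=\tO(N^{-2\zeta/q})$.
\end{lemma}

\begin{lemma}[Uniform deviation]\label{lem:dev}
Let $\G$ be a class with budget $N$, or a product of two such classes. Let
$\widehat\chi$ be the empirical law of $n$ observations with common law $\chi$.
Suppose that the losses $\ell_g$, $g\in\G$, satisfy
\[
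|\ell_g|\le F,\qquad|\ell_g-\ell_{g'}|\le L\,\|g-g'\|_*,\qquad
\chi F^2+\chi L=\tO(1)
\]
for functions $F,L$ of one observation. Suppose also that either the
observations are independent, or $F$ is constant and
$\beta_m\le\bar\beta e^{-b_0m^\eta}$ for $m\ge1$. Then
$\E\sup_{g\in\G}|(\widehat\chi-\chi)\ell_g|=\tO(\sqrt{N/n})$.
\end{lemma}

These two facts control the residual $\delta_k=\hQ_k-\mathcal T^{\pi_k}\hQ_k$.

\begin{lemma}[Bellman residual]\label{lem:res}
Under Assumptions~\ref{as:tail} and~\ref{as:bell},
$\E\|\delta_k\|_{\mu_k}^2=\tO(\ec^2)$.
\end{lemma}

\paragraph{From residuals to returns.}
The residual enters the return directly, without passing through
$\hQ_k-Q^{\pi_k}$.

\begin{lemma}[Performance difference]\label{lem:pd}
For policies $\pi,\pi'$, a bounded measurable $Q$, and
$\delta=Q-\mathcal T^\pi Q$,
\[
(1-\gamma)\{J(\pi')-J(\pi)\}
=d^{\pi'}\bigl[Q(\cdot,\pi')-Q(\cdot,\pi)\bigr]+\nu^\pi\delta-\nu^{\pi'}\delta .
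\]
\end{lemma}

Put $e_k=2\sqrt C\,\|\delta_k\|_{\mu_k}$, so that $\E e_k=\tO(\ec)$ by
Lemma~\ref{lem:res}. Lemma~\ref{lem:pd}, Assumption~\ref{as:conc}, and the
Cauchy--Schwarz inequality give, for $\pi'\in\{\pi^\star,\bar\pi_{k+1}\}$,
\begin{equation}\label{eq:key}
\Bigl|(1-\gamma)\{J(\pi')-J(\pi_k)\}
-d^{\pi'}\bigl[\hQ_k(\cdot,\pi')-\hQ_k(\cdot,\pi_k)\bigr]\Bigr|\le e_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Fix $s$. By \eqref{eq:tilt},
\[
\hQ_k(s,a)=\lambda\log\bar f_{k+1,s}(a)-\lambda\log f_{k,s}(a)+\lambda\log z_k(s)
\]
for almost every $a$, and hence for every $a$ by continuity. By
Assumption~\ref{as:smooth}, the right side is bounded and continuously
differentiable on $\R^{\dA}$. Along any line in $\R^{\dA}$, the ReLU network on
the left is piecewise affine with finitely many pieces. Differentiability makes
adjacent slopes equal, and boundedness makes the common slope zero.

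Thus $\hQ_k(s,\cdot)$ is constant. It follows that $\bar\pi_{k+1}=\pi_k$ and
$\hQ_k(\cdot,\pi^\star)=\hQ_k(\cdot,\pi_k)$. Now \eqref{eq:key} reads
$(1-\gamma)|J(\pi^\star)-J(\pi_k)|\le e_k$, and we take expectations.
\end{proof}

This completes the first proof of Theorem~\ref{thm:main}. The rest of this
section and Appendix~\ref{app:actor} are needed only for the second.

\subsection{Proof of Theorem~\ref{thm:relaxed}}

\paragraph{Actor error.}
The first lemma concerns a single state.

\begin{lemma}[Euler sampling]\label{lem:euler}
Let $\rho=f\gamma_{\dA}$ be a law with finite second moment, where $f$ is
positive and locally Lipschitz and $\mathcal I=\rho|\nabla\log f|^2<\infty$.
Put $\bar b(y,t)=H_{1-t}\nabla f(y)/H_{1-t}f(y)$, and take $A\sim\rho$ in
\eqref{eq:bridge}. Then $\E[U\mid Y,t]=\bar b(Y,t)$. Moreover, the Euler law
$\rho_b$ of any bounded measurable drift $b$ satisfies
\[
\KL(\rho\,\|\,\rho_b)\le\frac12\,\E|b(Y,t)-\bar b(Y,t)|^2+\frac{\mathcal I}{2T}.
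\]
\end{lemma}

Lemmas~\ref{lem:approx} and~\ref{lem:dev} bound the first term for the fitted
drift. This controls
\[
\mathcal E_k=\E_{s\sim\mu_{k,\mathcal X}}
\KL\bigl(\bar\pi_{k+1}(\cdot\mid s)\,\|\,\pi_{k+1}(\cdot\mid s)\bigr).
\]

\begin{lemma}[Actor error]\label{lem:actor}
Under Assumptions~\ref{as:tail} and~\ref{as:weak} with
$B_{\rm H}\le B_{\rm net}$, we have $\E\mathcal E_k\lesssim\tO(\ea^2)+\kappa^2$.
\end{lemma}

The last lemma is used only to recover Theorem~\ref{thm:main} from
Theorem~\ref{thm:relaxed}.

\begin{lemma}[Drift regularity]\label{lem:regular}
Under Assumption~\ref{as:smooth}, both $|\nabla\log\bar f_{k+1,s}|$ and the
$\mathcal H^\zeta(\R^d\times[0,1])$ norm of $\bar b_{k+1}$ are bounded by a
constant depending only on $B_f,\xi_f,\zeta,d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Write $p=\bar\pi_{k+1}$, $q=\pi_{k+1}$, and $v=\lambda\log z_k$, so that
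$\hQ_k=v+\lambda\log(p/\pi_k)$. Integrate this identity against $\pi_k$ and $p$.
Since KL divergences are nonnegative,
$\hQ_k(\cdot,\pi_k)\le v\le\hQ_k(\cdot,p)$. Integrating it against
$\nu^{\pi^\star}$ and using $d^{\pi^\star}\le Cd^p$ therefore gives
\begin{align*}
d^{\pi^\star}\bigl[\hQ_k(\cdot,\pi^\star)-\hQ_k(\cdot,\pi_k)\bigr]
&=\lambda\{D(\pi_k)-D(p)\}+d^{\pi^\star}\bigl[v-\hQ_k(\cdot,\pi_k)\bigr]\\
&\le\lambda\{D(\pi_k)-D(p)\}+C\,d^p\bigl[\hQ_k(\cdot,p)-\hQ_k(\cdot,\pi_k)\bigr].
\end{align*}
Applying \eqref{eq:key} on both sides yields
\begin{equation}\label{eq:step}
J(\pi^\star)-J(\pi_k)\le
\frac{\lambda\{D(\pi_k)-D(p)\}+(C+1)e_k}{1-\gamma}+C\{J(p)-J(\pi_k)\}.
\end{equation}

We next replace $p$ by $q$. By Assumption~\ref{as:conc}, both $d^p$ and
$d^{\pi^\star}$ are at most $C\mu_{k,\mathcal X}$. By Pinsker's inequality,
$\mu_{k,\mathcal X}\TV(p,q)\le\sqrt{\mathcal E_k}$. Lemma~\ref{lem:pd} with
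$\pi=q$ and $Q=Q^q\in[0,R_{\max}/(1-\gamma)]$ gives
\begin{equation}\label{eq:J}
J(p)-J(q)\le\frac{R_{\max}}{(1-\gamma)^2}\,d^p\,\TV(p,q)
\le\frac{CR_{\max}}{(1-\gamma)^2}\sqrt{\mathcal E_k}.
\end{equation}
Since $p\log(q/p)\le q-p$, at each state we have
$\int p\,(\log(p/q))_+\le\KL(p\|q)+\TV(p,q)$. Together with $\pi^\star\le Cp$,
this gives
\begin{equation}\label{eq:D}
D(q)-D(p)=\nu^{\pi^\star}\log(p/q)\le C^2\bigl(\mathcal E_k+\sqrt{\mathcal E_k}\bigr).
\end{equation}
All values of $D$ here are almost surely finite by induction on $k$, because
$D_0<\infty$, $\log(p/\pi_k)$ is bounded, and \eqref{eq:D} holds.

Insert \eqref{eq:J} and \eqref{eq:D} into \eqref{eq:step} and sum over $k$. The
differences $D(\pi_k)-D(\pi_{k+1})$ sum to at most $D_0$, and the differences
$J(\pi_{k+1})-J(\pi_k)$ sum to at most $R_{\max}/(1-\gamma)$. Hence
\[
\sum_{k<K}\{J(\pi^\star)-J(\pi_k)\}\lesssim\frac{R_{\max}+\lambda D_0}{1-\gamma}
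+\sum_{k<K}\Bigl[\frac{e_k}{1-\gamma}
+\frac{\mathcal E_k+\sqrt{\mathcal E_k}}{(1-\gamma)^2}\Bigr].
\]
Divide by $K$, take expectations, and apply Lemmas~\ref{lem:res}
and~\ref{lem:actor} with Jensen's inequality.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under its stated hypotheses, the SFAC performance bound follows from a residual
estimate and one identity, because the critic cannot depend on the action. When
the smoothness hypothesis is relaxed to permit such dependence, the bound
persists up to the tolerance $\kappa$, and its proof involves only Gaussian
random walks. Whether the iterates keep $\kappa$ small as $K$ grows is a separate
question that we have not addressed.

\section*{Appendix}
Appendix~\ref{app:critic} proves the four lemmas used in both proofs.
Appendix~\ref{app:actor} proves the three lemmas on the actor.
Appendix~\ref{app:aux} states the cited results.

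\appendix
\numberwithin{equation}{section}

\section{Proofs for Action-Value Function Learning}\label{app:critic}

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
\begin{proof}
Let $R=1+(2\zeta/q)\log n$. Rescaling the box $E\cap[-R,R]^q$ to the unit cube
multiplies the H\"older norm by $O(R^\zeta)$. Apply Lemma~\ref{lem:sh} to each
coordinate after normalizing, and absorb the rescalings into the first and last
layers. This gives a network with error $O(R^\zeta N^{-\zeta/q})$ on the box.

Append the clipping layer
$u\mapsto(u+B_{\rm H})_+-(u-B_{\rm H})_+-B_{\rm H}$. The resulting network has
depth $O(\log n)$, size $O(N\log n)$, and parameters $\tO(1)$, and belongs to
$\G$. Clipping does not increase the error on the box and bounds it by
$2B_{\rm H}$ elsewhere. By Markov's inequality, the complement of the box has
mass $O(e^{-R})=O(N^{-2\zeta/q})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dev}}
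\begin{proof}
Pad the networks with zeros to a common architecture, let $\mathcal W$ bound all
layer dimensions, and put $M=(\mathcal W+1)B_{\rm par}$. Consider two networks
whose parameters differ entrywise by at most $\tau$. By induction on $i$, the
coordinates of their $i$th layers at input $x$ are bounded by $M^i(1+|x|)$ and
differ by at most $i\tau M^i(1+|x|)$. The networks are therefore within $1/n$ in
$\|\cdot\|_*$ for a choice of $\tau$ with $\log(1/\tau)\lesssim\log^2n$.

There are $n^{O(\mathcal S)}$ possible supports for the parameters. For each
support, $\lceil2B_{\rm par}/\tau\rceil^{\mathcal S}$ cubes of side $\tau$ cover
the possible values. Choose one member of $\G$ from each cube that contains one.
This gives an $O(1/n)$-net $\G'\subseteq\G$ with $\log|\G'|=\tO(N)$; for a
product class, take the product of the nets. Replacing $\G$ by $\G'$ changes the
expected supremum by $O(\chi L/n)$. For independent observations,
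Lemma~\ref{lem:max} finishes the proof.

For mixing observations, split the indices into residue classes modulo $m_n$, of
sizes $n_i$. Decouple the observations in a class one at a time, using the
definition of $\beta_{m_n}$. Their joint law is then seen to be within
$n\beta_{m_n}\le\bar\beta/n$ of $\chi^{\otimes n_i}$ in total variation. Since
$F$ is constant, Lemma~\ref{lem:max} gives
\[
\E\max_{g\in\G'}|(\widehat\chi-\chi)\ell_g|
\le\sum_i\frac{n_i}n\Bigl\{\tO\bigl(\sqrt{N/n_i}\bigr)+\frac{2F\bar\beta}n\Bigr\}
=\tO\bigl(\sqrt{m_nN/n}\bigr),
\]
and $m_n=\tO(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}
\begin{proof}
Condition on the history that determines $\pi_k$, and let $\chi$ be the law of
$W_1$. Adjoining the actions $a_i'$ uses only independent randomness, so it does
not increase $\beta_m$ for $m\ge1$. The losses $\ell_{Q,O}$ satisfy the
conditions of Lemma~\ref{lem:dev} with a constant $F$ and with
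$L\lesssim1+|(s,a)|+|(s',a')|$, whose mean is bounded by
Assumption~\ref{as:tail}. Thus
$\Delta=\sup_{Q,O}|(\widehat\chi-\chi)\ell_{Q,O}|$ has mean
$\tO(\sqrt{N_{\rm c}/n})$.

The two squares in $\ell_{Q,O}$ share a target whose conditional mean given
$(s,a)$ is $\mathcal T^{\pi_k}Q$. Its conditional variance cancels, so
\[
\chi\ell_{Q,O}=\|Q-\mathcal T^{\pi_k}Q\|_{\mu_k}^2-\|O-\mathcal T^{\pi_k}Q\|_{\mu_k}^2 .
\]
By Assumption~\ref{as:bell} and Lemma~\ref{lem:approx}, the infimum of the last
squared norm over $O\in\G_2$ is $\tO(N_{\rm c}^{-2\zeta/d})$, uniformly in
$Q\in\G_1$. The objective minimized by $\hQ_k$ is therefore uniformly within
$\Delta+\tO(N_{\rm c}^{-2\zeta/d})$ of the squared residual, and
\[
\|\delta_k\|_{\mu_k}^2\le\inf_{Q\in\G_1}\|Q-\mathcal T^{\pi_k}Q\|_{\mu_k}^2
+2\Delta+\tO(N_{\rm c}^{-2\zeta/d}).
\]
Finally, $Q-\mathcal T^{\pi_k}Q=(I-\gamma P^{\pi_k})(Q-Q^{\pi_k})$. By Jensen's
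inequality, its squared norm is at most $4\|Q-Q^{\pi_k}\|_\rho^2$, where
$\rho=(\mu_k+\mu_kP^{\pi_k})/2$. Lemma~\ref{lem:approx} thus bounds the infimum
by $\tO(N_{\rm c}^{-2\zeta/d})$, and \eqref{eq:tunec} gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pd}}
\begin{proof}
Separating the first term in the series that defines $d^{\pi'}$ gives
$d^{\pi'}Q(\cdot,\pi)=(1-\gamma)P_1Q(\cdot,\pi)+\gamma\,\nu^{\pi'}P^\pi Q$. Hence
\[
\nu^{\pi'}\delta=d^{\pi'}\bigl[Q(\cdot,\pi')-Q(\cdot,\pi)\bigr]
+(1-\gamma)\{P_1Q(\cdot,\pi)-J(\pi')\}.
\]
Subtract the same identity with $\pi'=\pi$.
\end{proof}

\section{Proofs for the Diffusion Actor}\label{app:actor}

\subsection{Proof of Lemma~\ref{lem:euler}}
\begin{proof}
Take a random walk $0=Y_0,\dots,Y_T$ with $\mathcal N(0,hI)$ steps, and reweight
its law by $f(Y_T)$. All expectations involving the walk refer to the new law,
and $\mathcal F_j=\sigma(Y_0,\dots,Y_j)$. We have $Y_T\sim\rho$, while the law of
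$Y_j$ given $Y_T$ is still $\mathcal N(t_jY_T,t_j(1-t_j)I)$. So $(Y_T,Y_j)$ has
the law of $(A,Y)$ given $t=t_j$. Put $u_j=H_{1-t_j}f$. For $l>j$, Bayes' rule
gives
\begin{equation}\label{eq:cond}
\mathrm{Law}(Y_l\mid\mathcal F_j)
=\frac{u_l(\cdot)}{u_j(Y_j)}\,\mathcal N\bigl(Y_j,(t_l-t_j)I\bigr).
\end{equation}

The functions $f$, $|a|f$, and $|\nabla f|$ are $\gamma_{\dA}$-integrable, the
last by Cauchy--Schwarz. For $0<\tau<1$, the density of $\mathcal N(y,\tau I)$
and its gradient are dominated by a multiple of the density of $\gamma_{\dA}$,
locally uniformly in $y$; for $j=0$, only $y=0$ occurs. Gaussian integration by
parts is therefore valid. It gives $\bar b(\cdot,t_j)=\nabla\log u_j$ for
$j\ge1$. Together with \eqref{eq:cond} for $l=T$, it also shows that
$V_j=\bar b(Y_j,t_j)$ satisfies
\[
V_j=\E\bigl[\nabla\log f(Y_T)\mid\mathcal F_j\bigr]
=\E\Bigl[\frac{Y_T-Y_j}{1-t_j}\Bigm|\mathcal F_j\Bigr],\qquad j<T .
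\]
The second expression proves the claim about $U$. The first shows that
$(V_j)_{j\le T}$ is a martingale with $\E|V_T|^2=\mathcal I$.

Let $B_j=b(Y_j,t_j)$. By \eqref{eq:cond}, the density of
$\mathrm{Law}(Y_{j+1}\mid\mathcal F_j)$ relative to the Euler step
$\mathcal N(Y_j+hB_j,hI)$ is proportional to $u_{j+1}(y)e^{-B_j\cdot y}$. Its
logarithmic gradient at $Y_{j+1}$ is $V_{j+1}-B_j$. Data processing, the chain
rule for KL divergence, and Lemma~\ref{lem:lsi} give
\[
\KL(\rho\,\|\,\rho_b)\le\frac h2\sum_{j<T}\E|V_{j+1}-B_j|^2
=\frac h2\sum_{j<T}\E|V_j-B_j|^2+\frac h2\bigl(\E|V_T|^2-|V_0|^2\bigr).
\]
The equality holds because $V_{j+1}-V_j$ is orthogonal to the
$\mathcal F_j$-measurable vectors $V_j$ and $B_j$. The last term is at most
$\mathcal I/(2T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:actor}}
\begin{proof}
Condition on the history and on $\hQ_k$, and write $X=(S,Y,t)$ and
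$\bar b=\bar b_{k+1}$. The law $\bar\chi=(\omega_k/z_k)\chi_k$ is the design
with endpoints drawn from $\bar\pi_{k+1}$. Both $\omega_k$ and $z_k$ lie between
$e^{-B_{\rm net}/\lambda}$ and $e^{B_{\rm net}/\lambda}$.

Given $S$, the Euler endpoint $A$ is a standard Gaussian vector plus a uniformly
bounded vector. In particular, every target law has a finite second moment.
Assumption~\ref{as:tail} and \eqref{eq:bridge} also give
\[
\chi_ke^{|X|}\lesssim1,\qquad
\chi_k|U|^2\lesssim\frac1T\sum_{j<T}\frac1{1-t_j}\lesssim\log n .
\]

The drift $b_{k+1}$ minimizes $\widehat\chi_k\ell_b$, where
$\ell_b=\omega_k\{|b(X)|^2-2b(X)\cdot U\}$. By Lemma~\ref{lem:euler},
$\bar b(X)$ is the conditional mean of $U$ given $X$ under $\bar\chi$. Since
$z_k$ depends only on $S$, the risk $\chi_k\ell_b$ equals
$\chi_k[\omega_k|b-\bar b|^2]$ up to a constant independent of $b$. Consequently,
\[
\|b_{k+1}-\bar b\|_{\bar\chi}^2\lesssim
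\inf_{b\in\G_3}\|b-\bar b\|_{\chi_k}^2
+\sup_{b\in\G_3}|(\widehat\chi_k-\chi_k)\ell_b| .
\]
Lemma~\ref{lem:approx} applied to $b^\circ$, together with \eqref{eq:tunea},
bounds the infimum by $\tO(\ea^2)+2\kappa^2$. Lemma~\ref{lem:dev}, with
$F\lesssim1+|U|$ and $L\lesssim(1+|U|)(1+|X|)$, bounds the mean of the supremum
by $\tO(\ea^2)$. Finally, Lemma~\ref{lem:euler} at each state gives
$\mathcal E_k\le\frac12\|b_{k+1}-\bar b\|_{\bar\chi}^2+\frac12\kappa^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}
\begin{proof}
Write $\bar f(s,a)=\bar f_{k+1,s}(a)$. Then
$|\nabla_a\log\bar f|\le\sqrt{\dA}\,B_f/\xi_f$, which is the first claim. All
derivatives of $\bar f$ of order at most $2r_\zeta+2$ are bounded and
$\alpha$-H\"older.

Let $u=H_{1-t}\bar f$, so that $\partial_tu=-\frac12\Delta_yu$. Any derivative of
$u$ or $\nabla_yu$ in $(s,y,t)$ of order at most $r_\zeta$ has the form
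$H_{1-t}g$, where $g$ is a fixed linear combination of derivatives of $\bar f$
of order at most $2r_\zeta+1$. Both $g$ and $\nabla g$ are bounded and
$\alpha$-H\"older. Hence $H_{1-t}g$ is bounded and $\alpha$-H\"older in $(s,y)$.
It is also $\alpha$-H\"older in $t$: for $0\le\tau\le1$, a first-order Taylor
expansion and $\E Z=0$ give
\[
\|H_{\sigma+\tau}g-H_\sigma g\|_\infty\le\|H_\tau g-g\|_\infty
\lesssim\tau^{(1+\alpha)/2}\le\tau^\alpha .
\]
Products of bounded $\alpha$-H\"older functions are bounded and
$\alpha$-H\"older, and so is $1/u$ because $u\ge\xi_f$. The quotient rule for
$\bar b_{k+1}=\nabla_yu/u$ gives the second claim.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
The first proof uses Lemmas~\ref{lem:sh} and~\ref{lem:max}. The second also uses
Lemma~\ref{lem:lsi}, Pinsker's inequality $2\TV^2\le\KL$, and the chain rule and
data-processing inequality for KL divergence.

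\begin{lemma}[Theorem~5 of \citealp{sh}]\label{lem:sh}
For each $q$ and $\zeta$ there is a constant $c$ with the following property.
For every $g\in\mathcal H^\zeta([0,1]^q,1)$ and every $N\ge c$, some ReLU network
of depth at most $c\log N$ and width at most $cN$, with at most $cN\log N$
nonzero parameters, all in $[-1,1]$, approximates $g$ on $[0,1]^q$ with uniform
error at most $cN^{-\zeta/q}$.
\end{lemma}
This is the cited theorem with its parameter $m$ of order $(1+\zeta/q)\log_2N$.

\begin{lemma}[Symmetrization and the sub-Gaussian maximal inequality; see \citealp{blm}]\label{lem:max}
Let $\mathcal L$ be a finite class of functions with $|\ell|\le F$ for all
$\ell\in\mathcal L$, and let $\widehat\chi$ be the empirical law of $m$
independent draws from $\chi$. Then
\[
\E\max_{\ell\in\mathcal L}|(\widehat\chi-\chi)\ell|
\le2\sqrt{\frac{2\,\chi F^2\,\log(2|\mathcal L|)}m}.
\]
\end{lemma}

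\begin{lemma}[Gaussian logarithmic Sobolev inequality; \citealp{gross}]\label{lem:lsi}
If a law $\rho$ has a positive locally Lipschitz density $g$ relative to
$\mathcal N(y,hI)$, then
$\KL\bigl(\rho\,\|\,\mathcal N(y,hI)\bigr)\le\frac h2\,\rho|\nabla\log g|^2$.
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2021)]{agarwal}
Agarwal A, Kakade SM, Lee JD, Mahajan G (2021) On the theory of policy gradient
methods: optimality, approximation, and distribution shift.
\emph{J Mach Learn Res} 22(98):1--76.

\bibitem[Antos et~al.(2008)]{antos}
Antos A, Szepesv\'ari C, Munos R (2008) Learning near-optimal policies with
Bellman-residual minimization based fitted policy iteration and a single sample
path. \emph{Mach Learn} 71:89--129.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration Inequalities}.
Oxford University Press.

\bibitem[Cheng et~al.(2022)]{cheng}
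Cheng CA, Xie T, Jiang N, Agarwal A (2022) Adversarially trained actor critic for
offline reinforcement learning. In: \emph{ICML}. arXiv:2202.02446.

\bibitem[Conforti et~al.(2023)]{conforti}
Conforti G, Durmus A, Gentiloni Silveri M (2023) KL convergence guarantees for
score diffusion models under minimal data assumptions. arXiv:2308.12240.

\bibitem[F\"ollmer(1985)]{follmer}
F\"ollmer H (1985) An entropy approach to the time reversal of diffusion
processes. In: \emph{Stochastic Differential Systems: Filtering and Control}.
Springer, pp 156--163.

\bibitem[Gross(1975)]{gross}
Gross L (1975) Logarithmic Sobolev inequalities. \emph{Amer J Math}
97:1061--1083.

\bibitem[Huang et~al.(2026)]{huang}
Huang K, Kang L, Shu H, Ying J (2026) Neural actor--critic learning with minimax
critics and reflected Langevin sampling. arXiv:2611.03352.

\bibitem[Jiao et~al.(2026)]{jiao}
Jiao Y, Kang L, Yang JZ, Ying J (2026) Schr\"odinger--F\"ollmer actor--critic:
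diffusion policy improvement with finite-sample analysis. arXiv:2609.33239.

\bibitem[Kakade and Langford(2002)]{kakade}
Kakade S, Langford J (2002) Approximately optimal approximate reinforcement
learning. In: \emph{ICML}, pp 267--274.

\bibitem[Lehec(2013)]{lehec}
Lehec J (2013) Representation formula for the entropy and functional
inequalities. \emph{Ann Inst H Poincar\'e Probab Statist} 49:885--899.

\bibitem[Reeves and Pfister(2025)]{reeves}
Reeves G, Pfister HD (2025) Information-theoretic proofs for diffusion sampling.
arXiv:2502.02305.

\bibitem[Schmidt-Hieber(2020)]{sh}
Schmidt-Hieber J (2020) Nonparametric regression using deep neural networks with
ReLU activation function. \emph{Ann Statist} 48:1875--1897.

\bibitem[Wainwright(2026)]{wainwright}
Wainwright MJ (2026) Denoising growth complexity: data geometry and certified
schedules for diffusion sampling. arXiv:2607.26285.

\bibitem[Xie and Jiang(2020)]{xie}
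Xie T, Jiang N (2020) $Q^\star$ approximation schemes for batch reinforcement
learning: a theoretical comparison. In: \emph{UAI}. arXiv:2003.03924.

\bibitem[Yu(1994)]{yu}
Yu B (1994) Rates of convergence for empirical processes of stationary mixing
sequences. \emph{Ann Probab} 22:94--116.

\end{thebibliography}
\end{document}
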